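# Adaptive Budget Allocation without Budget Violation: A Tight Approximation Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adaptive budget allocation problem, an advertiser buys slots of media one at a time, observes their effect, and tries to influence as many customers as possible. Hatano, Fukunaga, and Kawarabayashi stated a ratio of $1-1/e$ for a policy that may spend twice the budget, and $(e-1)/(2e)$ for a policy that respects it. For their bipartite influence model and every fixed $\varepsilon>0$, we give a polynomial-time policy that never exceeds the budget and achieves $1-1/e-\varepsilon$ against the optimal adaptive policy. The constant $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also show that the earlier $1-1/e$ guarantee is incorrect, and that no efficient policy can restore it for all adaptive submodular functions over an integer lattice.

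## 1 Introduction

Consider an advertiser who spreads a fixed budget over several media and learns, after each advertisement, which customers responded. The advertiser may leave a medium once it has done its work, and may return to it later. How well can such a campaign be planned in polynomial time?

Alon, Gamzu, and Tennenholtz [2012] introduced the non-adaptive version of this question and gave a $(1-1/e)$-approximation. Soma et al. [2014] extended their result to submodular functions over an integer lattice. Hatano, Fukunaga, and Kawarabayashi [2016] formulated the adaptive version by carrying the adaptive submodularity of Golovin and Krause [2011] over to the lattice. Their main theorem (Theorem 3) states that an *insensitive* greedy policy achieves $1-1/e$ while meeting the budget in expectation and spending at most twice the budget. From it they derive the ratio $(e-1)/(2e)\approx0.316$ without violation.

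To our knowledge, $(e-1)/(2e)$ remains the best published ratio under a strict budget. It also follows from the adaptivity gap of two proved by Bradac, Singla, and Zuzic [2019], combined with the algorithm of Sviridenko [2004]. Other work treats neighboring models. Asadpour and Nazerzadeh [2016] obtain $1-1/e-\varepsilon$ for independent items under a matroid constraint. Guo and Wu [2020] assume diminishing returns along each coordinate and impose the budget in expectation. Fukunaga et al. [2019] and Yang et al. [2022] obtain smaller constants for items with random costs.

Two difficulties stand in the way of a better ratio. First, the slots of a medium must be bought in order, and later slots may be better than earlier ones, so each medium poses a stopping problem. Second, an optimal policy chooses its expensive purchases after seeing feedback, so partial enumeration cannot simply guess them.

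### 1.1 Contributions

We prove the following results.

- In the bipartite influence model, with arbitrary costs and probabilities, a polynomial-time policy achieves $1-1/e-\varepsilon$ and never violates the budget (Theorem 2). It is compared with all policies that respect the budget, including those that interleave media and react to every slot.
- Theorem 3 of Hatano et al. is false even in the bipartite model with unit costs. Their policies can fall arbitrarily close to half of the optimum, as can every policy that buys one batch per medium (Proposition 1).
- For general adaptive monotone submodular functions over an integer lattice, polynomially many queries cannot give a constant ratio above $1/2$, even under their relaxed budget (Proposition 2). Thus Theorem 2 cannot extend to that class.

When the optimum is bounded by a constant, we show that it suffices to watch a constant number of customers for a constant number of rounds. When the optimum is large, we fix a constant number of purchases and give each remaining medium its own stopping rule.

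Several tools come from earlier work. Decision trees of constant size were used for stochastic knapsack, with an enlarged budget, by Bhalgat et al. [2011] and Li and Yuan [2013]. Induction along the all-failure path appears in Gupta et al. [2017]. The relaxation to separate rules follows Guha and Munagala [2007], and Guha [2026] uses linear programs for rules that commit after limited feedback. The concave objective in Section 4.3 is that of Dughmi et al. [2011]. Lemma 1 follows the variance argument of Arlotto et al. [2014], and Lemma 6 is an energy-increment argument as in Frieze and Kannan [1999]. The main new steps are Lemmas 2 and 7, which preserve the exact budget.

### 1.2 Organization

Section 2 defines the problem. Section 3 proves the two negative results. Section 4 develops and analyzes our policy, and Section 5 concludes.

## 2 Budget allocation problem and submodular functions

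### 2.1 Adaptive setting of the bipartite influence model

We are given media $V$, customers $U$, and a budget $k$. Medium $v$ has $b(v)$ slots. Its $j$-th slot costs $c(v,j)\ge0$ and *hits* customer $u$ with probability $q_{vu}(j)$. All these trials are independent, and a customer is influenced if it is hit at least once.

An *allocation* is a vector $x\in\mathbb Z_+^V$ with $x\le b$. It buys the first $x(v)$ slots of each $v$, and we call $x(v)$ the *level* of $v$. Put
$$C_v(i)=\sum_{j=1}^i c(v,j),\qquad c(x)=\sum_vC_v(x(v)).$$
The allocation is *feasible* if $c(x)\le k$.

A *policy* starts from $x=0$, repeatedly raises one level by one, and observes the trials of the purchased slot. It may use private randomness. It is *feasible* if its allocation is always feasible, and its *value* is the expected number of influenced customers. Let $\Lambda$ be the largest value of a feasible policy. We assume $k,\Lambda>0$, since the other cases are trivial.

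The input is rational and is listed slot by slot. Logarithms and exponentials are needed only to polynomially many bits, and we suppress these rounding errors. For a vector $w$ and $A\subseteq U$, we write $w(A)=\sum_{u\in A}w_u$.

We may assume that **each slot has a single target customer**. To see this, split each slot into $|U|$ consecutive pieces, one per customer, and charge the whole cost to the first piece. Every original policy is a policy for the split instance. Conversely, a policy for the split instance can be followed by buying an original slot when its first piece is requested. This keeps the cost and does not lower the value. Each slot therefore carries one independent *coin*, which decides whether its target is hit.

### 2.2 Submodular functions with packing and covering constraints

We use the following result.

**Theorem 1** ([Mizrachi et al., 2019], Theorem 2 of the arXiv version)**.** *Fix $\gamma>0$. Let $G$ be a nonnegative monotone submodular set function on the ground set of a matroid. Let $P,Q$ be nonnegative matrices with a constant number of rows, and suppose that an independent set $S^*$ satisfies $P\mathbf 1_{S^*}\le\mathbf 1$ and $Q\mathbf 1_{S^*}\ge\mathbf 1$. A randomized polynomial-time algorithm finds an independent set $S$ with*
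$$P\mathbf 1_S\le\mathbf 1,\qquad Q\mathbf 1_S\ge(1-\gamma)\mathbf 1,\qquad G(S)\ge(1-1/e-\gamma)G(S^*).$$

By repeating the algorithm and keeping the best output that meets the constraints, we may take its success probability to be at least $1-\gamma$. On inputs for which no $S^*$ exists, we stop it at its time bound and discard invalid outputs.

## 3 Limits of adaptive submodularity over an integer lattice

### 3.1 Insensitive greedy policies

The policies of Hatano et al. repeatedly choose a pair $(v,i)$ that maximizes the expected gain of raising $v$ to level $i$, divided by $C_v(i)$. They then buy that entire batch. Their second policy may first buy one whole medium.

**Proposition 1.** *For every $\delta>0$, there is a unit-cost instance of the bipartite model on which every policy that buys at most one batch per medium, at expected total cost at most $k$, has value at most $(1/2+\delta)\Lambda$. Both policies of Hatano et al. are of this kind on the instance.*

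*Proof.* Let $k$ be a multiple of an integer $b$. Take $k$ media, each with $b$ slots and one private customer. Slot $j<b$ succeeds with probability $1/(b+2-j)$, and slot $b$ succeeds surely. A batch of $i<b$ slots has expected gain $i/(b+1)$, and the full batch has gain $1$. Hence the policies in the statement have value at most $k/b$. The greedy policies always choose a full batch of an untouched medium.

Now buy slots of one medium until its customer is hit, move to the next medium, and continue until the budget runs out. The expected cost of finishing a medium is
$$\mu=\sum_{i=0}^{b-1}\Bigl(1-\frac i{b+1}\Bigr)=\frac{b(b+3)}{2(b+1)}.$$
Wald's identity gives $\Lambda\ge k/\mu-1$. As $k\to\infty$, the resulting bound on the ratio tends to $(b+3)/(2b+2)$, which tends to $1/2$ as $b\to\infty$. □

Already $b=7$ gives $5/8<1-1/e$. The error lies in Lemma 2 of Hatano et al. It bounds the gain from running one medium until success by $\mu/b<1$, whereas that gain is $1$.

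### 3.2 General objective functions

In the general model, $\phi$ is a realization of random variables. An allocation $x$ reveals a set $O_{\phi,x}$ of these variables, which grows with $x$ and determines the objective $f_\phi(x)$. Let $\Delta(v,i\mid x,\psi)$ be the expected gain from raising $v$ to level $i$, given the observation $\psi$ at $x$. The objective is *adaptive monotone submodular* if $\Delta$ is nonnegative and does not increase as $x$ grows and $\psi$ is extended. We allow oracle queries to $f$, $O$, and $\Delta$ at arbitrary arguments.

**Proposition 2.** *Fix $\delta>0$. No policy that makes polynomially many queries, and guarantees $c(x)\le2k$ and $E[c(x)]\le k$, achieves $(1/2+\delta)\Lambda$ for all adaptive monotone submodular objectives.*

*Proof.* Fix $b$, put $k=m^2$, and let $m\to\infty$. All slots have unit cost.

There are $2b^2k$ ordinary media with $b$ slots each. Independently, each is *lumpy* with probability $1/b^2$ and is *smooth* otherwise. A smooth medium earns $1/b$ per slot. A lumpy medium earns $1$ at its first successful coin, where coin $j$ succeeds with probability $1/(b+1-j)$. The objective is the total earning. Buying a slot reveals its coin and the type of its medium.

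There are also $4k$ *keys*, which are one-slot media that earn nothing. Let $Q$ be a hidden set of $m$ keys. All types are revealed if $x$ contains $Q$ or contains more than $2k$ keys.

The expected gain from raising an untouched ordinary medium to level $i$ is $i/b$, whether or not its type is known. From level $j$ with $0<j<i$, the gain is $(i-j)/b$ for a smooth medium, $(i-j)/(b-j)$ for a lumpy medium without a success, and $0$ after a success. These quantities never increase, so the objective is adaptive monotone submodular.

With probability $1-o(1)$ there are at least $k$ lumpy media. Buying $Q$ and then running lumpy media until success gives $\Lambda\ge(1-o(1))\,2k/(b+1)$.

Consider the reference instance in which the keys reveal the types only when more than $2k$ of them are bought. There the policy never knows a type before touching the medium, so its value is at most $k/b+k/b^2$. Now choose $Q$ uniformly. A fixed set of at most $2k$ keys contains $Q$ with probability at most $2^{-m}$. By a union bound over the queries and purchases of the reference run, the two runs coincide with probability $1-o(1)$. Earnings never exceed $2k$, so for some $Q$ the ratio is at most $(b+1)^2/(2b^2)+o(1)$. Taking $b$ large proves the claim. □

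## 4 Adaptive policies under a strict budget

We return to the bipartite model. Let $\varepsilon=1/N$ for an integer $N\ge100$. A *candidate* is a feasible policy together with a computed lower bound on its value. We construct candidates for small and for large $\Lambda$, and then run the one with the largest bound.

### 4.1 Concentration of the number of influenced customers

**Lemma 1.** *Let $\mathcal F$ be a nonempty downward closed family of allocations, and let $w\in[0,1]^U$. Let $W$ be the largest expected weight of the customers hit by a policy that stays in $\mathcal F$. If $A$ is the set hit by any such policy, then $w(A)\le W+M$ for a random variable $M$ with $E[M]=0$ and $E[M^2]\le E|A|$.*

*Proof.* Let $W(x,B)$ be the maximum of $E[w(B\cup S)]$ over policies that start from $x$ and stay in $\mathcal F$, where $S$ is the set hit by their new slots. Adding one customer to $B$ changes $W(x,B)$ by at most one.

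Along the given policy, with $B$ the set hit so far, $W(x,B)$ is a supermartingale. It starts at $W$ and ends at a value of at least $w(A)$. Let $M$ be the sum of its centered increments. A slot with target $u$ and success probability $q$ contributes conditional variance at most $q$ if $u\notin B$, and zero otherwise. The expected sum of these bounds is $E|A|$. □

Apply this to an optimal policy, with $w=\mathbf 1$ and $\mathcal F$ the feasible allocations. Since $E|A|=\Lambda$, the inequality is an equality almost surely. Hence
$$\operatorname{Var}|A|\le\Lambda.\tag{1}$$

### 4.2 Tree policies for a small optimum

Let $K\subseteq U$ and $r\ge1$. A *node* is a sequence $\nu$ of fewer than $r$ subsets of $K$. A *tree policy* assigns a feasible allocation $x_\nu$ to each node, nondecreasing as the sequence is extended. It starts at the empty sequence and plays $r$ rounds. At node $\nu$, it raises the allocation to $x_\nu$ and appends the set of customers in $K$ that were hit in this round.

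**Lemma 2.** *For every $L\ge1$ there is an integer $s=s(\varepsilon,L)$ such that, if $\Lambda\le L$, some tree policy with $r\le s$ and $|K|\le s\min\{1,\Lambda\}$ has value at least $(1-3\varepsilon)\Lambda$.*

*Proof.* Let $d=\lceil L/\varepsilon\rceil$ and $\alpha=\varepsilon/d$. For feasible $x$ and $A\subseteq U$, let $R(x,A)$ be the largest expected number of customers outside $A$ that are hit by the new slots of a feasible continuation from $x$. This function is nonincreasing in $A$. It is also nonincreasing in $x$, since a policy may buy extra slots and ignore their outcomes. In particular, $0\le R\le R(0,\emptyset)=\Lambda$.

We define procedures $T_n(x,A)$ recursively, with $T_0$ doing nothing. For $n\ge1$, let $x=x^0,x^1,\dots,x^m$ be the path obtained by taking an optimal action in each state $(x^t,A)$ until stopping is optimal. Let $u_t$ and $q_t$ be the target and success probability of its $t$-th slot. Let $K'$ consist of the customers outside $A$ that these $m$ slots hit with probability greater than $\alpha$. Put $J=U\setminus(A\cup K')$. Since $x^m$ is feasible, $|K'|\le\Lambda/\alpha$.

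Mark the index $m$. Also mark $t<m$ if $\lfloor R(x^t,A+u)/(\alpha\Lambda)\rfloor$ drops between $t$ and $t+1$ for some $u\in K'$. At most $1+|K'|/\alpha$ indices are marked. If $t'$ is the first marked index at or after $t$, then
$$R(x^{t'},A+u)\ge R(x^t,A+u)-\alpha\Lambda\qquad(u\in K').\tag{2}$$

The procedure $T_n(x,A)$ advances through the marked allocations, one per round. At the first marked index $t'$ by which it has hit a customer of $K'$, it picks such a customer $u$ maximizing $R(x^{t'},A+u)$ and switches to $T_{n-1}(x^{t'},A+u)$. If no customer of $K'$ is hit, it stops at $t'=m$.

Let $G_n(x,A)$ be the expected number of customers outside $A$ hit by $T_n(x,A)$. Let $\rho_n(x,A)$ be the probability that the recursion reaches $T_0$. We claim that
$$G_n(x,A)\ge R(x,A)-2n\alpha\Lambda-\rho_n(x,A)\Lambda.\tag{3}$$
This holds for $n=0$ because $\rho_0=1$.

For $n\ge1$, let $\tau$ be the first index at which the path hits $K'$, with $\tau=\infty$ if there is none. If $u_t\notin A$, optimality gives
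$$R(x^{t-1},A)=q_t\bigl(1+R(x^t,A+u_t)\bigr)+(1-q_t)R(x^t,A).$$
For $u_t\in J$ we bound this by $q_t+R(x^t,A)$. For $u_t\in A$ we have $R(x^{t-1},A)=R(x^t,A)$. Backward induction from $R(x^m,A)=0$ yields
$$R(x,A)\le E\Bigl[\sum_{t\le\min\{\tau,m\},\,u_t\in J}q_t+\mathbf 1_{\tau<\infty}\bigl(1+R(x^\tau,A+u_\tau)\bigr)\Bigr].\tag{4}$$

Condition on the path's coins with targets in $K'$, which determine $\tau$, $t'$, and $u$. A customer in $J$ is missed by the whole path with probability at least $1-\alpha$. Its probability of being hit exactly once by the first $t'$ slots is therefore at least $1-\alpha$ times the sum of its $q_t$ over those slots. Moreover, the recursive call is independent of these coins. So discarding its hits on customers of $J$ that were already hit loses at most an $\alpha$ fraction of its expected gain. Thus
$$G_n(x,A)\ge(1-\alpha)E\Bigl[\sum_{t\le t',\,u_t\in J}q_t+\mathbf 1_{\tau<\infty}\bigl(1+G_{n-1}(x^{t'},A+u)\bigr)\Bigr].$$
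By induction, the choice of $u$, (2), and (4), this expectation is at least $R(x,A)-(2n-1)\alpha\Lambda-\rho_n(x,A)\Lambda$. Multiplying that bound by $1-\alpha$ loses at most $\alpha\Lambda$, which proves (3).

The feasible policy $T_d(0,\emptyset)$ reaches $T_0$ only after hitting $d$ distinct customers. Hence $\rho_d(0,\emptyset)\le\Lambda/d\le\varepsilon$, and the value is at least $(1-3\varepsilon)\Lambda$. The numbers of rounds and of possible recursive calls are bounded in terms of $\varepsilon$ and $L$. Taking $K$ to be the union of the sets $K'$ over all possible calls gives the required tree policy. □

**Lemma 3.** *For fixed $L$, a randomized polynomial-time algorithm produces a list of candidates. If $\Lambda\le L$, then with probability at least $1-\varepsilon$ one of them has a bound of at least $(1-1/e-5\varepsilon)\Lambda$.*

*Proof.* Take $s$ from Lemma 2, and choose $\gamma>0$ with $1/\gamma$ integral and $2\gamma s^2(s+1)\le\varepsilon$. Enumerate $r\le s$, a set $K$ with $|K|\le s$, and numbers $t_{\nu u}\in\{0,\gamma,2\gamma,\dots,1/\gamma\}$ for all nodes $\nu$ and all $u\in K$. There are polynomially many guesses.

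Put $\hat p_{\nu u}=1-e^{-(1-\gamma)t_{\nu u}}$. Let $\mathcal D$ be the law of the history $(P_1,\dots,P_r)$ in which the set appended at $\nu$ contains each $u$ independently with probability $\hat p_{\nu u}$. Let $g_K=E_{\mathcal D}|P_1\cup\dots\cup P_r|$.

A *configuration* of a medium assigns it a level at each node, nondecreasing along the tree. There are polynomially many configurations. A set $S$ of configurations defines allocations $x^S_\nu$ by coordinatewise maxima. Let $G(S)$ be the expected number of customers outside $K$ hit by $x^S_{(P_1,\dots,P_{r-1})}$, where the history is drawn independently from $\mathcal D$. As an average of coverage functions, $G$ is monotone submodular. It can be evaluated in polynomial time.

Define the *hazard* of a slot with success probability $q$ as $-\ln(1-q)\in[0,\infty]$. For a configuration $\sigma$, let $h_{\nu u}(\sigma)$ be the total hazard of the slots with target $u$ that it buys in the round at $\nu$. Apply Theorem 1 to $G$ with these constraints:

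- $S$ contains at most one configuration of each medium;
- at each node, the costs of the chosen levels sum to at most $k$;
- $\sum_{\sigma\in S}\min\{h_{\nu u}(\sigma),t_{\nu u}\}\ge t_{\nu u}$ whenever $t_{\nu u}>0$.

For a returned set $S$, the round at $\nu$ hits $u$ with some probability $p'_{\nu u}\ge\hat p_{\nu u}$. Run the tree, but record each such hit only with probability $\hat p_{\nu u}/p'_{\nu u}$. The recorded history has law $\mathcal D$ and is independent of the coins with targets outside $K$. This gives a candidate with bound $g_K+G(S)$.

Now consider the tree of Lemma 2 and its set $S^*$ of configurations. Let $h$ be its total hazard on $u$ in the round at $\nu$, and guess $t=t_{\nu u}$ by rounding $\min\{h,1/\gamma\}$ down to the grid. Then $S^*$ meets all the constraints, and
$$0\le(1-e^{-h})-\hat p_{\nu u}=(e^{-(1-\gamma)t}-e^{-t})+(e^{-t}-e^{-h})\le2\gamma.$$
The true law of its history is therefore within total variation distance $2\gamma s^2$ of $\mathcal D$. Given a history, its expected gain is at most $|K|+\Lambda\le(s+1)\Lambda$. Hence $g_K+G(S^*)\ge(1-4\varepsilon)\Lambda$, and Theorem 1 gives the claim. □

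### 4.3 Stopping rules for a large optimum

Let $H$ be the least integer with $\sum_{h=N}^H1/h\ge N^5$. A *base* is a pair $(Z,z)$, where $Z$ is a set of at most $H$ media and $z$ is a feasible allocation that vanishes outside $Z$. Given a base, put $\kappa=k-c(z)$, and let $a_u$ be the probability that $z$ hits $u$.

A *rule* for $v$ is a policy that buys slots of $v$ only. A *plan* gives each $v\notin Z$ an independent rule whose cost never exceeds $\varepsilon^4\kappa$, such that the total expected cost is at most $(1-\varepsilon)\kappa$. If $y_{vu}$ is the probability that the rule for $v$ hits $u$, the *load* of the plan is the vector $y$ with $y_u=\sum_vy_{vu}$. Mixing two plans independently at each medium gives a plan whose load is the corresponding convex combination. Define the concave function
$$\Psi(y)=\sum_{u\in U}\bigl(1-(1-a_u)e^{-y_u}\bigr).$$

**Lemma 4.** *A base and a plan with load $y$ give a feasible policy of value at least $(1-\varepsilon)\Psi(y)$.*

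*Proof.* Buy $z$, run the rules one after another, and halt if the next slot does not fit. Let $X$ be the total cost of the rules when all are run to completion, and call $X>\kappa$ an overflow. If $\kappa=0$, there is no overflow. Otherwise $\operatorname{Var}X\le\varepsilon^4\kappa^2$, and Chebyshev's inequality gives
$$\Pr[X>\kappa-\varepsilon^4\kappa]\le\varepsilon^4/(\varepsilon-\varepsilon^4)^2\le\varepsilon/2.$$
In an overflow, the rules other than that of $v$ cost more than $\kappa-\varepsilon^4\kappa$, and this event is independent of the rule for $v$. The probability that an overflow occurs and a completed rule hits $u$ is therefore at most
$$\tfrac\varepsilon2\min\{1,y_u\}\le\varepsilon(1-e^{-y_u}).$$
The completed rules hit $u$ with probability at least $1-e^{-y_u}$, and they are independent of the coins of $Z$. Summing over $u$ proves the lemma. □

**Lemma 5.** *Given a base and $w\in\{0,\varepsilon,2\varepsilon,\dots,1\}^U$, we can compute in polynomial time a plan and its load $y$ such that $\langle w,y\rangle$ is at least $1-2\varepsilon$ times the supremum over all plans.*

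*Proof.* Disregard customers of weight zero. Call a rule *limited* if it commits to a final level as soon as it has hit $6N^6$ distinct customers.

A best plan of limited rules can be found by linear programming. For each medium, a state consists of a level of cost at most $\varepsilon^4\kappa$ and a set of at most $6N^6$ hit customers. The actions are to stop or buy the next slot or, when the set is full, to choose the final level. There are polynomially many states. The probabilities of state–action pairs are characterized by flow conservation, and both the objective and the total expected cost are linear in them. A pass over the states then computes the load.

It remains to convert an arbitrary rule into a limited one. Follow the rule until it has hit a set $A$ of $6N^6$ customers, say at level $i_0$. Then simulate the rest of the rule with private coins and commit to the resulting level. The law of the cost is unchanged.

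Condition on the history up to $i_0$. Let $X(i)$ be the weight of the customers outside $A$ hit by slots $i_0+1,\dots,i$, and put $\mu(i)=E[X(i)]$. If $\tau$ is the final level of the original rule, the two rules gain a further $E[X(\tau)]$ and $E[\mu(\tau)]$, respectively.

For $n\ge0$, let $M_n=(1+\varepsilon)^n$, and let $j_n$ be the largest level with $\mu(j_n)\le M_n$. For any $i$, considering the least $n$ with $\mu(i)\le M_n$ gives
$$X(i)\le(1+\varepsilon)^2\mu(i)+2+\sum_{n\ge0}\bigl(X(j_n)-(1+\varepsilon)M_n\bigr)^+.$$
The variable $X(j_n)$ is a sum of independent $[0,1]$-valued variables, one per customer. Its fourth central moment is at most $3M_n^2+M_n\le4M_n^2$. The $n$-th summand thus has expectation at most $4M_n^2/(\varepsilon M_n)^3$. Summing over $n$ gives
$$E[X(\tau)]\le(1+\varepsilon)^2E[\mu(\tau)]+6N^4.$$
Since $w(A)\ge6N^5$, the last term is at most $\varepsilon w(A)$. The limited rule therefore retains at least a fraction $(1+\varepsilon)^{-2}\ge1-2\varepsilon$ of the expected weight. □

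### 4.4 Existence of a good base

The expensive purchases of an optimal policy vary from run to run. We will assemble one base from different runs. The next lemma lets us do so without creating much overlap among the customers reached.

**Lemma 6.** *For $B\ge1$ and $\eta\in(0,1)$, there is $p=p(B,\eta)>0$ with the following property. Let $Y$ be a random vector with $\|Y\|_2^2\le B$ on an event $\mathcal E_0$ of positive probability. Then some $\mathcal E\subseteq\mathcal E_0$ with $\Pr[\mathcal E]\ge p\Pr[\mathcal E_0]$ satisfies*
$$\bigl\|E[Y\mid\mathcal E']-E[Y\mid\mathcal E]\bigr\|_2\le\eta\quad\text{whenever }\mathcal E'\subseteq\mathcal E\text{ and }\Pr[\mathcal E'\mid\mathcal E]\ge\eta.\tag{5}$$

*Proof.* Start with $\mathcal E=\mathcal E_0$. Suppose that $\mathcal E'$ violates (5), and put $\alpha=\Pr[\mathcal E'\mid\mathcal E]$. Let $m,m',m''$ be the means of $Y$ on $\mathcal E$, $\mathcal E'$, and $\mathcal E\setminus\mathcal E'$. From $m'-m=(1-\alpha)(m'-m'')$ we get $1-\alpha\ge\eta/(2\sqrt B)$. Also,
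$$\alpha\|m'\|_2^2+(1-\alpha)\|m''\|_2^2\ge\|m\|_2^2+\alpha\|m'-m\|_2^2\ge\|m\|_2^2+\eta^3.$$
Replace $\mathcal E$ by the part whose mean has the larger norm. This retains at least an $\eta/(2\sqrt B)$ fraction of the probability, and it can happen at most $B/\eta^3$ times. □

**Lemma 7.** *There is $L=L(\varepsilon)\ge1$ such that, if $\Lambda>L$, some base and some $y^*\in\mathbb R_+^U$ with $\|y^*\|_1\le2\Lambda$ satisfy:*

*(i) $\Psi(y^*)\ge(1-1/e-7\varepsilon)\Lambda$;*

*(ii) for every $w\in[0,1]^U$, some plan has a load $y$ with $\langle w,y\rangle\ge\langle w,y^*\rangle-7\varepsilon\Lambda$.*

*Proof.* Put $\eta=\varepsilon/H^4$. Below, "large $\Lambda$" means larger than a constant depending only on $\varepsilon$. Add media without slots so that $|V|>H$.

Run an optimal deterministic policy $\pi^*$. Rank the media as $v_1,v_2,\dots$ by the amounts $c_1\ge c_2\ge\cdots$ finally spent on them, breaking ties in a fixed order. Let $D(v)$ be the set of customers whose first hit comes from $v$. Put $D_i=D(v_i)$ for $i\le H$, and $D_{H+1}=\bigcup_{i>H}D(v_i)$.

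*Step 1: a stable event.* Let $\mathcal E_0$ be the event that the number of influenced customers is within $\varepsilon\Lambda$ of $\Lambda$. By (1), $\Pr[\mathcal E_0]\ge1/2$ for large $\Lambda$. Let $\chi_v$ be the unit vector of medium $v$, and set
$$Y=\Bigl((\mathbf 1_{D_i}/\sqrt\Lambda)_{i\le H+1},\ (|D_i|/\Lambda)_{i\le H+1},\ (\chi_{v_i})_{i\le H}\Bigr).$$
On $\mathcal E_0$ we have $\|Y\|_2^2\le H+6$. Take $\mathcal E$ from Lemma 6, and call $\mathcal E'\subseteq\mathcal E$ *substantial* if $\Pr[\mathcal E'\mid\mathcal E]\ge\eta$. Every substantial event has probability at least a constant $p_0=p_0(\varepsilon)>0$.

We record a consequence of (5). Let $i\le H$, and let $\xi_v\ge0$ be random variables with $\sum_v\xi_v\le1$ and $\xi_{v_i}=0$ on $\mathcal E$. For substantial $\mathcal E'$ and $\mathcal E''$,
$$\sum_v\Pr[v_i=v\mid\mathcal E']\,E[\xi_v\mid\mathcal E'']\le4\eta.\tag{6}$$
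Indeed, if $\Pr[v_i=v\mid\mathcal E]<\eta$ for all $v$, each first factor is at most $2\eta$. Otherwise $\mathcal E\cap\{v_i=v'\}$ is substantial for some $v'$, and (5) gives $\Pr[v_i=v'\mid\mathcal E]\ge1-\eta$. Then $v_i\ne v'$ has probability at most $2\eta$ given either $\mathcal E'$ or $\mathcal E''$. So the term for $v'$ is at most $2\eta$, as is the sum of the other terms.

*Step 2: dividing the budget.* For $N\le h\le H$, define
$$s_h=\sum_{i>h}c_i+hN^4c_{h+1}.$$
For any real random variable $\zeta$, the outcomes $\omega$ with $\Pr[\zeta\le\zeta(\omega)\mid\mathcal E]<\eta$ have conditional probability less than $\eta$. Since $2H\eta<1$, there is an outcome in $\mathcal E$, with values $c_i^\circ$ and $s_h^\circ$, for which all the events
$$\mathcal E_i=\mathcal E\cap\{c_i\le c_i^\circ\}\quad(i\le H),\qquad\mathcal E\cap\{s_h\le s_h^\circ\}\quad(N\le h\le H)$$
are substantial.

Put $T=\sum_{i>N}c_i^\circ$. Some $h\in\{N,\dots,H\}$ satisfies $hN^4c_{h+1}^\circ\le\varepsilon T$. Otherwise we would have
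$$T\ge\sum_{h=N}^Hc_{h+1}^\circ>TN^{-5}\sum_{h=N}^H\frac1h\ge T.$$
Fix such an $h$, and put $\mathcal E_*=\mathcal E\cap\{s_h\le s_h^\circ\}$.

Partition $\{1,\dots,h\}$ into residue classes modulo $N$. One class $J$ has $\sum_{i\in J}E[|D_i|\mid\mathcal E]\le2\varepsilon\Lambda$. We give up these ranks and keep $I=\{1,\dots,h\}\setminus J$. Every index in $(N,h]$ is among the $N$ indices following some member of $J$, so $\sum_{i\in J}c_i^\circ\ge\varepsilon\sum_{N<i\le h}c_i^\circ$. Therefore
$$s_h^\circ\le(1+\varepsilon)\sum_{i>h}c_i^\circ+\sum_{i\in J}c_i^\circ\le(1+\varepsilon)\Bigl(k-\sum_{i\in I}c_i^\circ\Bigr).\tag{7}$$

*Step 3: combining different runs.* Let $D_*=\bigcup_{i>h}D(v_i)$, and define
$$\beta^i=E[\mathbf 1_{D_i}\mid\mathcal E_i],\qquad\beta^*=E[\mathbf 1_{D_*}\mid\mathcal E_*],\qquad\beta=\beta^*+\sum_{i\in I}\beta^i.$$
Let $\bar\beta$ be the same sum with every conditioning event replaced by $\mathcal E$. The sets $D(v)$ are disjoint, so $\bar\beta\le\mathbf 1$ and $(1-3\varepsilon)\Lambda\le\|\bar\beta\|_1\le(1+\varepsilon)\Lambda$. By (5),
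$$\|\beta-\bar\beta\|_2\le(H+1)\eta\sqrt\Lambda,\qquad\bigl|\|\beta\|_1-\|\bar\beta\|_1\bigr|\le(H+1)\eta\Lambda.$$
In particular, $\|\beta\|_1\le2\Lambda$, so at most $2\Lambda$ coordinates of $\beta$ exceed one. Cauchy–Schwarz gives $\sum_u(\beta_u-1)^+\le2(H+1)\eta\Lambda$. Hence
$$\sum_u(1-e^{-\beta_u})\ge(1-1/e)\sum_u\min\{1,\beta_u\}\ge(1-1/e)(1-4\varepsilon)\Lambda.\tag{8}$$

*Step 4: buying the expensive media without feedback.* For $i\in I$, let $j_i(v)$ be the largest level of $v$ with cost at most $c_i^\circ$. Let $p^{i,v}_u$ be the probability that these slots hit $u$. Buying them alone is feasible, so $\|p^{i,v}\|_1\le\Lambda$. Independently for each $i\in I$, draw a medium $V_i$ from the law of $v_i$ given $\mathcal E_i$, and put $\ell^i=E[p^{i,V_i}]$. We claim that, for large $\Lambda$,
$$\|(\beta^i-\ell^i)^+\|_1\le3\eta\Lambda.\tag{9}$$

Let $B=\{u:\beta^i_u>\ell^i_u\}$ and $m=\lceil\eta\Lambda\rceil$. Call $v$ *lucky* if its final level under $\pi^*$ is at most $j_i(v)$ and $|D(v)\cap B|>p^{i,v}(B)+2m$. Consider the moment at which $v$ makes its $m$-th first hit. For $v$ to be lucky, its remaining slots up to $j_i(v)$ must hit more than $p^{i,v}(B)+m$ customers of $B$. Given the history, that number is a sum of independent indicators with mean at most $p^{i,v}(B)\le\Lambda$. By Chebyshev's inequality, the conditional probability is at most $\Lambda/m^2$.

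Since $\sum_v\Pr[|D(v)|\ge m]\le\Lambda/m$, a lucky medium exists with probability at most $\Lambda^2/m^3\le1/(\eta^3\Lambda)$. On $\mathcal E_i$, the final level of $v_i$ is at most $j_i(v_i)$, and $|D_i|\le2\Lambda$. Therefore
$$\beta^i(B)\le\ell^i(B)+2m+\frac2{\eta^3p_0},$$
which proves (9).

*Step 5: choosing the base.* Consider the random variable
$$\Xi=\sum_u\Bigl(1-e^{-\beta_u^*}\prod_{i\in I}\bigl(1-p_u^{i,V_i}\bigr)\Bigr).$$
It lies in $[0,(H+2)\Lambda]$. By independence, (8), and (9),
$$E[\Xi]\ge\sum_u\bigl(1-e^{-\beta^*_u-\sum_i\ell^i_u}\bigr)\ge(1-1/e-5\varepsilon)\Lambda.$$
Put $Z=\{V_i:i\in I\}$, and define
$$y_u^*=\Pr\bigl[u\in D(v_j)\text{ for some }j>h\text{ with }v_j\notin Z\ \big|\ \mathcal E_*\bigr],$$
where $Z$ is held fixed in this probability. Then $y^*\le\beta^*$, so $\|y^*\|_1\le2\Lambda$.

We apply (6) twice. With $\xi_v=\mathbf 1[v=v_{i'}]$, it gives $\Pr[V_i=V_{i'}]\le4\eta$ for distinct $i,i'\in I$. With $\xi_v=|D(v)|/(2\Lambda)$ for media of rank greater than $h$, and $\xi_v=0$ otherwise, it gives $E\|\beta^*-y^*\|_1\le8H\eta\Lambda$ after summing over $i\in I$.

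When the $V_i$ are distinct, setting $z(V_i)=j_i(V_i)$ defines a base with $c(z)\le\sum_{i\in I}c_i^\circ$ and $1-a_u=\prod_i(1-p_u^{i,V_i})$. For this base, $\Psi(y^*)\ge\Xi-\|\beta^*-y^*\|_1$. Counting the other outcomes as zero, the expectation of $\Psi(y^*)$ is at least
$$E[\Xi]-2H^2\eta(H+2)\Lambda-8H\eta\Lambda\ge(1-1/e-7\varepsilon)\Lambda.$$
Fix an outcome with distinct $V_i$ that attains this bound. This proves (i).

*Step 6: the remaining media.* By (7), $s_h^\circ\le(1+\varepsilon)\kappa$. Thus $\theta=s_h^\circ/(hN^4)$ satisfies $\theta\le\varepsilon^4\kappa$. Let $\mathcal F$ consist of the allocations that vanish on $Z$, spend at most $\theta$ on each medium, and cost at most $(1+\varepsilon)^2\kappa$ in total. Given $w$, let $W$ be as in Lemma 1.

Define a policy that imitates $\pi^*$ but buys only the slots $(v,j)$ with $v\notin Z$ and $C_v(j)\le\theta$. It simulates all other coins privately, and it halts before leaving $\mathcal F$. Couple it with $\pi^*$ by using the same coins. The set $A$ that it hits satisfies $E|A|\le\Lambda$.

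On $\mathcal E_*$, each medium of rank greater than $h$ costs at most $\theta$. The imitated purchases then cost at most $s_h^\circ+h\theta\le(1+\varepsilon)^2\kappa$. So on this event the policy does not halt early, and it hits every customer counted in $y^*$. Lemma 1 and Cauchy–Schwarz give, for large $\Lambda$,
$$\langle w,y^*\rangle\le E[w(A)\mid\mathcal E_*]\le W+\sqrt{\Lambda/p_0}\le W+\varepsilon\Lambda.$$

Finally, take a policy attaining $W$. Obtain a rule for each $v\notin Z$ by running this policy with the real coins of $v$ and private coins for all other media. Each rule costs at most $\theta$, and their total expected cost is at most $(1+\varepsilon)^2\kappa$. By a union bound, their weighted load is at least $W$. Use each rule with probability $(1-\varepsilon)/(1+\varepsilon)^2\ge1-3\varepsilon$, and buy nothing otherwise. This is a plan, and its load satisfies
$$\langle w,y\rangle\ge(1-3\varepsilon)(\langle w,y^*\rangle-\varepsilon\Lambda)\ge\langle w,y^*\rangle-7\varepsilon\Lambda.\qquad□$$

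### 4.5 The policy and its guarantee

Policy A combines the two constructions without knowing $\Lambda$. Its inner loop is the method of Frank and Wolfe [1956].

**Policy A** $(1-1/e-O(\varepsilon))$-Approximation Policy

Input: an instance of the bipartite influence model and $\varepsilon=1/N$
Output: an allocation $x\le b$ with $c(x)\le k$

1. Compute the candidates of Lemma 3, with $L$ from Lemma 7.
2. Set $\lambda=\varepsilon/(|U||V|^2)$. For each base, do the following.
   - Start with the plan that buys nothing, whose load is $y=0$.
   - Repeat $\lceil\lambda^{-1}\ln N\rceil$ times: round the entries of $\nabla\Psi(y)$ down to multiples of $\varepsilon$, obtaining $w$; compute a plan with load $y'$ by Lemma 5; mix it into the current plan so that $y\leftarrow(1-\lambda)y+\lambda y'$.
   - Add the policy of Lemma 4 as a candidate with bound $(1-\varepsilon)\Psi(y)$.
3. Run the candidate with the largest bound.

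**Theorem 2.** *For every fixed $\varepsilon>0$, the adaptive budget allocation problem in the bipartite influence model has a randomized polynomial-time policy that always satisfies $c(x)\le k$ and has value at least $(1-1/e-\varepsilon)\Lambda$.*

*Proof.* Every candidate of Policy A is feasible. There are polynomially many bases and iterations, so the running time is polynomial. If $\Lambda\le L$, Lemma 3 gives value at least $(1-\varepsilon)(1-1/e-5\varepsilon)\Lambda$.

Suppose that $\Lambda>L$, and consider the base and the vector $y^*$ of Lemma 7. In an iteration for this base, put $g=\nabla\Psi(y)\in[0,1]^U$ and $\delta=\Psi(y^*)-\Psi(y)$. Lemmas 5 and 7(ii), together with $\|y^*\|_1\le2\Lambda$, give
$$\langle g,y'\rangle\ge\langle w,y'\rangle\ge(1-2\varepsilon)(\langle w,y^*\rangle-7\varepsilon\Lambda)\ge\langle g,y^*\rangle-13\varepsilon\Lambda.$$
Concavity gives $\langle g,y^*-y\rangle\ge\delta$. Loads lie in $[0,|V|]^U$, where the Hessian of $\Psi$ is diagonal with entries in $[-1,0]$. Since $\Lambda\ge1$, the iteration increases $\Psi$ by at least
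$$\lambda(\delta-13\varepsilon\Lambda)-\lambda^2|U||V|^2\ge\lambda(\delta-14\varepsilon\Lambda).$$
The new gap $\delta'$ thus satisfies $\delta'-14\varepsilon\Lambda\le(1-\lambda)(\delta-14\varepsilon\Lambda)$. Initially $\delta\le\|y^*\|_1\le2\Lambda$, so the final gap is at most $16\varepsilon\Lambda$. By Lemma 7(i), this candidate has a bound of at least $(1-\varepsilon)(1-1/e-23\varepsilon)\Lambda$.

In both cases the value is at least $(1-1/e-24\varepsilon)\Lambda$. Rescaling $\varepsilon$ completes the proof. □

**Remark 1.** With one unit-cost slot per medium and probabilities in $\{0,1\}$, the problem is maximum coverage. It is NP-hard to approximate within any constant above $1-1/e$ [Feige, 1998]. The constant in Theorem 2 is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Remark 2.** Hatano et al. also compare with policies that meet the budget only in expectation over their private randomness. A policy with a strict budget cannot guarantee more than $1/2$ against that benchmark, as two disjoint deterministic media of cost slightly above $k/2$ show. This is why $\Lambda$ is defined under the strict budget. Propositions 1 and 2 hold for either benchmark.

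## 5 Conclusion

The adaptive budget allocation problem in the bipartite influence model has approximation threshold $1-1/e$, and no budget violation is needed to approach it. Adaptive submodularity over an integer lattice does not by itself give this ratio. Our proof also uses the independence of the trials and the equal value of the customers. The exponent of our running time grows very quickly with $1/\varepsilon$, so the policy is of theoretical interest. We leave open a practical policy with the same guarantee, as well as an extension to customers with arbitrary weights.
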